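\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\at}{\widetilde{a}}
\newcommand{\Vt}{\widetilde{V}}

\begin{document}
\title{Abandonment Timing for a Startup under Competition Risk:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Leung and Li's solution to the abandonment problem of a startup that expects a competitor at an exponential time. As in their model, profits are affine in a geometric Brownian motion whose drift is below the discount rate. The value of never abandoning is increasing and convex in the price. This fact gives the existence, uniqueness and optimality of the threshold in both of their cases at once, and a linear function decides which case occurs. We recover their explicit formulas, with one misprinted exponent corrected. We also prove their two-threshold entry rule under an additional condition, and show by an example that it can fail without one.
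\end{abstract}

\noindent\textbf{Keywords:} startup, project abandonment, competition risk, optimal stopping, convexity

\noindent\textbf{Mathematics Subject Classification (2020):} 60G40, 62L15, 91G50, 91G80

\section{Introduction}

A young firm that is losing money has to weigh its current losses against the chance that prices will recover. If a rival may appear, the firm needs two exit rules: one for use while it is alone in the market, and one for afterwards. The first depends on the second, and it is not evident which of them tolerates the lower price.

\citet{LL} answer this question for a lognormal price, affine profits and an exponential arrival time. Their central result, Proposition 3.4, gives the firm's value and abandonment threshold before the rival arrives, together with a necessary and sufficient condition for the order of the two thresholds. Their proof sets up a free boundary problem for each order. Each problem leads to a nonlinear function whose zeros are located in a separate lemma, and the two lemmas are linked by an algebraic identity. The threshold form and smooth pasting are taken as given, and the candidate is not compared with other stopping times.

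In this paper, we prove that result for all parameters of the model, without guessing the order. Let $U$ be the value of never abandoning before the rival arrives, and let $p_1<0$ be the negative characteristic exponent. The function $U$ is strictly increasing and convex, so
\[
G(x)=xU'(x)-p_1U(x)
\]
is strictly increasing. Its zero minimizes $x^{-p_1}U(x)$, and one martingale inequality shows that this zero is the optimal threshold. The two nonlinear functions of Leung and Li are the two pieces of $-G$, which makes both of their lemmas unnecessary. Moreover, the nonlinear terms drop out of $G$ at the post-competition threshold. The order of the thresholds can therefore be read from a linear function. The only stochastic tools needed are optional sampling and It\^o's formula for $C^2$ functions.

Leung and Li also state a two-threshold rule for entering the market (their Proposition 4.1). The abandonment result does not depend on it. We show that this rule does not hold for all parameters, and prove it under the explicit condition \eqref{cond}.

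In the literature, solving a stopping problem by optimizing the ratio of the reward to a harmonic function is the method of \citet{BL97}, and our martingale inequality is an instance of it. \citet{A99,A01} studies exit problems and running profits for linear diffusions. For general diffusions, the shape of the ratio can be analyzed through the scale and speed densities, as in \citet[Lemma 3.4]{AMR}. \citet{BoL} treat monotone profit streams by Wiener--Hopf factorization, and \citet{GNO} treat a wide class of profit functions of a geometric Brownian motion. Thus the optimality of a threshold for an increasing profit is well known. So is the preservation of convexity under proportional dynamics, which goes back at least to \citet{M73}. Our contribution is to let convexity replace both the general machinery and the case analysis, and to reduce the comparison of thresholds to a linear calculation. For the entry problem we use the concave majorant method of \citet{DK03}. No stopping theorem from these works is assumed.

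Section \ref{sect-model} recalls the model. The abandonment and entry results are stated in Sections \ref{sect-exit} and \ref{sect-entry}, and Section \ref{sect-sen} describes the effects of the two arrival rates. Section \ref{sect-end} contains closing comments. The proofs are collected in the Appendix, where Sections \ref{app-lemma}--\ref{app-main} form the complete proof of the main result.

\section{Problem Formulation}\label{sect-model}

The price is $X_t=xY_t$, where $x>0$, $Y_t=\exp((\mu-\sigma^2/2)t+\sigma B_t)$, and $B$ is a standard Brownian motion. Its generator is $\LL u=\mu xu'+\frac12\sigma^2x^2u''$. Throughout, $\sigma>0$ and the discount rate satisfies $\rho>\mu>0$. The set $\TT$ of stopping times of $B$ does not depend on $x$. Stopping times may be infinite, and a discounted terminal payoff is read as zero on $\{\tau=\infty\}$.

A firm in the market earns $f(x)=x-K$ before the competitor arrives and $g(x)=\alpha x-\beta$ afterwards, where $K,\beta>0$ and $0<\alpha\le1$. Before entry it pays $c(x)=ax+b$, where $a,b>0$. Early termination before entry and the competitor's arrival after entry occur at exponential times $\zeta_1,\zeta_2$. These have rates $\lambda_1,\lambda_2>0$ and are independent of each other and of $X$. We abbreviate
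\[
s=\rho+\lambda_1,\qquad r=\rho+\lambda_2 .
\]
The post-competition, pre-competition and pre-entry values are
\begin{align}
\Vt(x)&=\sup_{\tau\in\TT}\E_x\int_0^\tau \ee^{-\rho t}g(X_t)\,dt,\label{defVt}\\
V(x)&=\sup_{\tau\in\TT}\E_x\Big[\int_0^{\tau\wedge\zeta_2}\ee^{-\rho t}f(X_t)\,dt+\mathbf 1_{\{\tau>\zeta_2\}}\ee^{-\rho\zeta_2}\Vt(X_{\zeta_2})\Big]\notag\\
&=\sup_{\tau\in\TT}\E_x\int_0^\tau \ee^{-rt}(f+\lambda_2\Vt)(X_t)\,dt,\label{defV}\\
\psi(x)&=\sup_{\tau_e,\tau_c\in\TT}\E_x\Big[-\int_0^{\tau_e\wedge\tau_c}\ee^{-st}c(X_t)\,dt+\mathbf 1_{\{\tau_e<\tau_c\}}\ee^{-s\tau_e}V(X_{\tau_e})\Big].\label{defpsi}
\end{align}
Here $\tau_e$ and $\tau_c$ are the entry and cancellation times. In \eqref{defV} and \eqref{defpsi}, the exponential times have been integrated out by Fubini's theorem, using $\mathbb P(\zeta_i>t)=\ee^{-\lambda_it}$.

\section{Optimal Abandonment Timing}\label{sect-exit}

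For $\lambda\ge0$, let $h_1(\lambda)<0$ and $h_2(\lambda)>1$ be the roots of $\mu h+\frac12\sigma^2h(h-1)=\rho+\lambda$. Put $k_1=h_1(0)$, $p_i=h_i(\lambda_2)$, $q_i=h_i(\lambda_1)$, and
\begin{equation}\label{kappa}
\kappa(\lambda)=\frac{\rho+\lambda-\mu}{\rho+\lambda}\,\frac{h_1(\lambda)}{h_1(\lambda)-1}>0 .
\end{equation}
We begin with the classical problem that the firm faces once the competitor is present.

\begin{proposition}\label{prop1}
Let $\at=\kappa(0)\beta/\alpha$. The time $\inf\{t\ge0:X_t\le\at\}$ is optimal in \eqref{defVt}, and
\begin{equation}\label{solVt}
\Vt(x)=\begin{cases}
-\dfrac{\alpha\,\at^{\,1-k_1}}{k_1(\rho-\mu)}\,x^{k_1}+\dfrac{\alpha x}{\rho-\mu}-\dfrac{\beta}{\rho}&\text{if }x>\at,\\[6pt]
0&\text{if }x\le\at .
\end{cases}
\end{equation}
\end{proposition}

The pre-competition solution is expressed through
\begin{align}
v_1(x)&=-\frac{\alpha\,\at^{\,1-k_1}}{k_1(\rho-\mu)}\,x^{k_1}+\frac{\rho+\alpha\lambda_2-\mu}{(r-\mu)(\rho-\mu)}\,x-\frac{\beta\lambda_2+\rho K}{\rho r},
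\qquad v_2(x)=\frac{x}{r-\mu}-\frac Kr,\label{v12}\\
\gamma&=\frac{(p_1-1)\alpha\at}{r-\mu}-\frac{p_1\beta}{r}
=\frac{(p_1-k_1)\rho(r-\mu)+k_1\mu\lambda_2(1-p_1)}{(k_1-1)\rho r(r-\mu)}\,\beta .\label{gamma}
\end{align}
The second form of $\gamma$ follows by inserting $\at$ and using $(\rho-\mu)r=\rho(r-\mu)-\mu\lambda_2$. When $K\ge\beta$, we also define the critical revenue fraction
\begin{equation}\label{alpha0}
\alpha_0=\Big(1+\frac{\kappa(\lambda_2)}{\kappa(0)}\Big(\frac K\beta-1\Big)\Big)^{-1}.
\end{equation}
The main result, Proposition 3.4 of \citet{LL}, reads as follows.

\begin{proposition}\label{prop2}
The time $\inf\{t\ge0:X_t\le a^*\}$ is optimal in \eqref{defV}, where $a^*$ and $V$ are given below.

\smallskip
\noindent\textup{(I)} If $K\ge\beta$ and $\alpha_0\le\alpha\le1$, there is a unique $a^*\in[\at,\infty)$ with
\begin{equation}\label{eqI}
\frac{\alpha(k_1-p_1)}{k_1(\rho-\mu)}\,\at^{\,1-k_1}(a^*)^{k_1}+\frac{(\rho+\alpha\lambda_2-\mu)(p_1-1)}{(r-\mu)(\rho-\mu)}\,a^*-\frac{p_1(\beta\lambda_2+\rho K)}{\rho r}=0 .
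\end{equation}
With $C_1=-v_1(a^*)/(a^*)^{p_1}$, the value is
\begin{equation}\label{solI}
V(x)=\begin{cases}C_1x^{p_1}+v_1(x)&\text{if }x>a^*,\\ 0&\text{if }x\le a^*.\end{cases}
\end{equation}

\noindent\textup{(II)} If $K<\beta$, or if $K\ge\beta$ and $\alpha<\alpha_0$, there is a unique $a^*\in(0,\at)$ with
\begin{equation}\label{eqII}
-\gamma\Big(\frac{a^*}{\at}\Big)^{p_2}+\frac{p_1-1}{r-\mu}\,a^*-\frac{p_1K}{r}=0 .
\end{equation}
The value is
\begin{equation}\label{solII}
V(x)=\begin{cases}C_2x^{p_1}+v_1(x)&\text{if }x>\at,\\
C_3x^{p_1}+C_4x^{p_2}+v_2(x)&\text{if }a^*<x\le\at,\\
0&\text{if }x\le a^*,\end{cases}
\end{equation}
where
\begin{equation}\label{coef}
C_4=\frac{\gamma}{(p_2-p_1)\at^{\,p_2}},\quad
C_3=-\frac{C_4(a^*)^{p_2}+v_2(a^*)}{(a^*)^{p_1}},\quad
C_2=C_3+\frac{C_4\at^{\,p_2}+v_2(\at)-v_1(\at)}{\at^{\,p_1}} .
\end{equation}
Moreover, $a^*=\at$ if and only if $K\ge\beta$ and $\alpha=\alpha_0$.
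\end{proposition}

\begin{remark}
Leung and Li arrange the coefficients differently. The second identity in \eqref{coef} is their (3.15). Eliminating $C_4$ between the second and third identities gives their (3.14). Eliminating $C_3$ instead gives
\[
C_2=\frac{\gamma\,\big(\at^{\,p_2-p_1}-(a^*)^{p_2-p_1}\big)}{(p_2-p_1)\,\at^{\,p_2}}+\frac{v_2(\at)-v_1(\at)}{\at^{\,p_1}}-\frac{v_2(a^*)}{(a^*)^{p_1}} .
\]
This is their (3.13), where the exponent $p_2$ in the first denominator is misprinted as $p_1$. Their case (II) also lists $\alpha=0$, which the model excludes. In that case $\Vt=0$, and Lemma \ref{lem} with $U=v_2$ gives (II) with $\at=\infty$ and $C_4=0$.
\end{remark}

\section{Optimal Entry Timing}\label{sect-entry}

Before entry, one expects the firm to wait between a cancellation level and an entry level. We prove this under the condition
\begin{equation}\label{cond}
(\lambda_2-\lambda_1)\,V'(\at)\le1+a .
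\end{equation}
The condition holds throughout case (I), where $V'(\at)=0$. It also holds whenever $\lambda_1\ge\lambda_2$. Write $\bar c(x)=ax/(s-\mu)+b/s$ for the expected cost of waiting forever.

\begin{proposition}\label{prop3}
Assume \eqref{cond}. There are thresholds $0<c^*\le a^*\le e^*<\infty$ and constants $D_1,D_2$ such that $J(x)=D_1x^{q_1}+D_2x^{q_2}-\bar c(x)$ satisfies
\begin{equation}\label{system}
J(c^*)=J'(c^*)=0,\qquad J(e^*)=V(e^*),\qquad J'(e^*)=V'(e^*),
\end{equation}
and
\begin{equation}\label{solpsi}
\psi(x)=\begin{cases}V(x)&\text{if }x\ge e^*,\\ J(x)&\text{if }c^*<x<e^*,\\ 0&\text{if }x\le c^*.\end{cases}
\end{equation}
The waiting region $\{\psi>V\}$ is the possibly empty interval $(c^*,e^*)$. The times $\tau_e=\inf\{t\ge0:X_t\ge e^*\}$ and $\tau_c=\inf\{t\ge0:X_t\le c^*\}$ are optimal.
\end{proposition}

Proposition 4.1 of \citet{LL} asserts \eqref{system}--\eqref{solpsi} without any such condition. The next example shows that some restriction is needed.

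\begin{proposition}\label{prop4}
Let $\mu=1$, $\sigma^2=2$, $\rho=4$, $\lambda_1=5$, $\lambda_2=32$, $\alpha=K=1$, $\beta=20$ and $a=b=1/14$. Then no choice of $0<c^*\le e^*$ and $D_1,D_2$ satisfies both \eqref{system} and \eqref{solpsi}.
\end{proposition}

\section{Sensitivity Analysis}\label{sect-sen}

\subsection{Termination Rate}
Leung and Li observe numerically that a higher termination rate brings the two pre-entry thresholds closer together. The following statement confirms this in the weak sense.

\begin{corollary}\label{cor1}
The value $\psi$ is nonincreasing in $\lambda_1$. On the range of $\lambda_1$ where \eqref{cond} holds, $c^*$ is nondecreasing and $e^*$ is nonincreasing in $\lambda_1$.
\end{corollary}

\subsection{Competitor's Arrival Rate}
The rate $\lambda_2$ enters \eqref{alpha0} only through $\kappa(\lambda_2)$. Their Corollary 3.5 can therefore be obtained without differentiation.

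\begin{corollary}\label{cor2}
If $K>\beta$, then $0<\alpha_0<1$, and $\alpha_0$ decreases strictly in $\lambda_2$ to the limit $\big(1+(K/\beta-1)/\kappa(0)\big)^{-1}\in(0,1)$.
\end{corollary}

\section{Concluding Remarks}\label{sect-end}

The two cases of the abandonment problem describe the zero of one increasing function, which has a different formula on each side of $\at$. Convexity makes that function increasing, and smooth pasting follows as a consequence. The entry problem is more delicate. We have shown that \eqref{cond} is sufficient for the two-threshold rule, but we have not determined the exact set of parameters for which the rule holds.

\appendix
\section{Appendix}

\subsection{A Lemma on Convex Profits}\label{app-lemma}

Fix $\lambda\ge0$ and put $\nu=\rho+\lambda$. We use two standard facts, valid for every $\tau\in\TT$. First, for $h=h_i(\lambda)$ the process $\ee^{-\nu t}X_t^h$ is a positive martingale. Hence
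\begin{equation}\label{mart}
\E_x[\ee^{-\nu\tau}X_\tau^h]\le x^h,
\end{equation}
with equality if $X^h$ is bounded by a constant up to time $\tau$. Second, suppose that $U\in C^2(0,\infty)$ has a bounded derivative and that $F=(\nu-\LL)U$ has linear growth, meaning $|F(x)|\le\text{const}\cdot(1+x)$. Then
\begin{equation}\label{dynkin}
\E_x\int_0^\tau\ee^{-\nu t}F(X_t)\,dt=U(x)-\E_x[\ee^{-\nu\tau}U(X_\tau)].
\end{equation}
For $\tau\wedge T$ this is It\^o's formula. We may let $T\to\infty$ because $\ee^{-\nu t}(1+X_t)$ is a positive supermartingale whose mean decays exponentially.

\begin{lemma}\label{lem}
Let $U$ and $F$ be as in \eqref{dynkin}, with $F$ convex and strictly increasing and $F(0+)<0$. Put $p=h_1(\lambda)$. Then $G=xU'-pU$ is strictly increasing and has exactly one zero $z>0$. Furthermore,
\[
W(x):=\sup_{\tau\in\TT}\E_x\int_0^\tau\ee^{-\nu t}F(X_t)\,dt=
\begin{cases}U(x)-U(z)(x/z)^p&\text{if }x\ge z,\\ 0&\text{if }x\le z,\end{cases}
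\]
and $\tau_z=\inf\{t\ge0:X_t\le z\}$ is optimal.
\end{lemma}

\begin{proof}
Taking $\tau=\infty$ in \eqref{dynkin} gives $U(x)=\E\int_0^\infty\ee^{-\nu t}F(xY_t)\,dt$. So $U$ is convex and strictly increasing, with $U(0+)<0$. Thus $xU'$ is nondecreasing and starts from $0$, while $-pU$ increases strictly from a negative value to $+\infty$. This proves the claim about $G$. Note that $U(z)=zU'(z)/p\le0$.

Since $(x^{-p}U)'=x^{-p-1}G$, the point $z$ minimizes $x^{-p}U$. In other words, $U(x)\ge-Cx^p$ for all $x$, where $C=-z^{-p}U(z)\ge0$. By \eqref{dynkin} and \eqref{mart}, every $\tau$ satisfies
\[
\E_x\int_0^\tau\ee^{-\nu t}F(X_t)\,dt\le U(x)+C\,\E_x[\ee^{-\nu\tau}X_\tau^p]\le U(x)+Cx^p .
\]
If $x\ge z$ and $\tau=\tau_z$, both inequalities are equalities, because $X_\tau=z$ on $\{\tau<\infty\}$ and $X^p\le z^p$ up to $\tau$. If $x<z$, then $F(xY_t)\le F(zY_t)$ gives $0\le W(x)\le W(z)=0$.
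\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

Apply Lemma \ref{lem} with $\lambda=0$, $F=g$ and $U(x)=\alpha x/(\rho-\mu)-\beta/\rho$. The function $G(x)=(1-k_1)\alpha x/(\rho-\mu)+k_1\beta/\rho$ vanishes at $\at$, and $U(\at)=\at U'(\at)/k_1$ gives \eqref{solVt}. \qed

\subsection{Proof of Proposition \ref{prop2}}\label{app-main}

By \eqref{solVt}, $\Vt'(x)=\frac{\alpha}{\rho-\mu}\big(1-(\at/x)^{1-k_1}\big)^+$ is bounded, nonnegative and nondecreasing, and $\Vt(\at)=\Vt'(\at)=0$. Hence $F=f+\lambda_2\Vt$ is convex, strictly increasing and of linear growth, with $F(0+)=-K$.

\medskip\noindent\emph{The value of never abandoning.} The linear function
\[
\ell(x)=\frac{(1-\alpha)x}{r-\mu}-\frac{K-\beta}{r}
\]
solves $(r-\LL)\ell=f-g$. Comparing \eqref{v12} with \eqref{solVt} shows that
\begin{equation}\label{split}
v_1=\Vt+\ell\quad\text{on }[\at,\infty).
\end{equation}
So $(r-\LL)v_1=(g+\lambda_2\Vt)+(f-g)=F$ above $\at$, while $(r-\LL)v_2=f=F$ below $\at$. Define
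\[
U=v_2+C_4x^{p_2}\ \text{ on }(0,\at],\qquad U=v_1+Ax^{p_1}\ \text{ on }(\at,\infty),
\]
with $C_4$ from \eqref{coef} and $A$ chosen to make $U$ continuous. The operator $\Gamma u=xu'-p_1u$ annihilates $x^{p_1}$, so $G=\Gamma U$ is given by
\begin{equation}\label{G}
G=\Gamma v_2+\gamma(x/\at)^{p_2}\ \text{ below }\at,\qquad G=\Gamma v_1\ \text{ above }\at .
\end{equation}
Both expressions equal $\Gamma\ell(\at)$ at $\at$. For the first, this holds because \eqref{gamma} says that $\gamma=\Gamma(\ell-v_2)(\at)$. For the second, it follows from \eqref{split} and $\Gamma\Vt(\at)=0$. Thus $U$ is $C^1$. It is then $C^2$, because $(r-\LL)U=F$ on both sides of $\at$ and $F$ is continuous. Its derivative is bounded since $k_1,p_1<0$ and $p_2>1$.

Lemma \ref{lem} now applies with $\lambda=\lambda_2$. The function $G$ is strictly increasing, its unique zero $a^*$ is the optimal threshold, and
\begin{equation}\label{Vunified}
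V(x)=U(x)-U(a^*)(x/a^*)^{p_1}\ \text{ for }x\ge a^*,\qquad V(x)=0\ \text{ for }x\le a^* .
\end{equation}

\noindent\emph{The order of the thresholds.} We have $a^*\ge\at$ if and only if $G(\at)\le0$, and
\[
G(\at)=\Gamma\ell(\at)=\frac{1-p_1}{r-\mu}\Big[(1-\alpha)\at-\kappa(\lambda_2)(K-\beta)\Big].
\]
Since $\at=\kappa(0)\beta/\alpha$, it follows that
\[
a^*\ge\at\iff\frac1\alpha-1\le\frac{\kappa(\lambda_2)}{\kappa(0)}\Big(\frac K\beta-1\Big),
\]
and equality on one side means equality on the other. As $\alpha\le1$, the inequality on the right holds exactly when $K\ge\beta$ and $\alpha\ge\alpha_0$.

\medskip\noindent\emph{The formulas.} By \eqref{G}, the equation $-G(a^*)=0$ is \eqref{eqI} on $[\at,\infty)$ and \eqref{eqII} on $(0,\at)$. Substituting $U$ in \eqref{Vunified} gives \eqref{solI} and \eqref{solII}. The formulas for $C_1$ and $C_3$ state that $V(a^*)=0$, and the formula for $C_2$ states that $V$ is continuous at $\at$. \qed

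\subsection{Proof of Proposition \ref{prop3}}

In \eqref{Vunified}, $U$ is convex, $U(a^*)\le0$, and $V'(a^*+)=G(a^*)/a^*=0$. So $V$ is nonnegative, nondecreasing, convex and $C^1$. It has linear growth and is $C^2$ away from $a^*$. For $x\ne a^*$, put
\begin{equation}\label{w}
w=(s-\LL)(V+\bar c)=\begin{cases}c+f+\lambda_2\Vt-(\lambda_2-\lambda_1)V&\text{on }(a^*,\infty),\\ c&\text{on }(0,a^*).\end{cases}
\end{equation}
The next lemma does not require \eqref{cond}. Its proof uses the change of variables of \citet{DK03}.

\begin{lemma}\label{lem2}
The set $\{\psi>V\}$ is open and contains $\{w<0\}$. Each of its components meets $\{w<0\}$ and has both endpoints in $(0,\infty)$. On each component, $\psi$ equals a function $D_1x^{q_1}+D_2x^{q_2}-\bar c$ that matches $V$ and $V'$ at both endpoints. It is optimal to enter at the first exit from $\{\psi>V\}$ and never to cancel.
\end{lemma}

\begin{proof}
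Let $y=x^{q_2-q_1}$ and $\Phi(y)=x^{-q_1}(V+\bar c)(x)$. Then $\Phi$ is $C^1$, and for $x\ne a^*$,
\[
w(x)=-\tfrac12\sigma^2(q_2-q_1)^2x^{q_1}y^2\,\Phi''(y).
\]
The function $\Phi_0(y)=x^{-q_1}\bar c(x)$ is a positive combination of two powers of $y$ with exponents in $(0,1)$, and $\Phi_0\le\Phi\le N\Phi_0$ for some constant $N$. The least concave majorant $\widehat\Phi$ of $\Phi$ obeys the same bounds, so it cannot be affine near $0$ or near $\infty$. It is affine on each component of the open set $\{\widehat\Phi>\Phi\}$. Each component therefore has its endpoints in $(0,\infty)$, and the corresponding line lies above $\Phi$ and is tangent to it at both of them.

A point where $\Phi''>0$ belongs to $\{\widehat\Phi>\Phi\}$, since no line touches $\Phi$ from above there. Each component contains such a point. Otherwise $\Phi$ would be concave on it, and could not lie below its chord.

It remains to show that $(\psi+\bar c)(x)=x^{q_1}\widehat\Phi(y)$. Fix $x$, and take a supporting line of $\widehat\Phi$ at $y$, with intercept $D_1$ and slope $D_2$. The line is positive on $(0,\infty)$, so $D_1,D_2\ge0$. Let $\tau=\tau_e\wedge\tau_c$, and apply \eqref{dynkin} to $\bar c$. Since $V\ge0$, the payoff in \eqref{defpsi} plus $\bar c(x)$ is at most
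\[
\E_x[\ee^{-s\tau}(V+\bar c)(X_\tau)]\le\E_x[\ee^{-s\tau}(D_1X_\tau^{q_1}+D_2X_\tau^{q_2})]\le x^{q_1}\widehat\Phi(y),
\]
where the last step is \eqref{mart}. Under the stated strategy, $X$ stays in a compact subset of $(0,\infty)$ up to $\tau$ and stops where the line touches $\Phi$. Equality then holds throughout.
\end{proof}

Now assume \eqref{cond} and put $\delta=\lambda_2-\lambda_1$. We claim that
\[
w'=1+a+\lambda_2\Vt'-\delta V'\ge0\quad\text{on }(a^*,\infty).
\]
This is clear if $\delta\le0$, so let $\delta>0$. Put $m=\max(a^*,\at)$ and note that $V'(m)=V'(\at)$. For $x\le m$, the claim follows from \eqref{cond} and the convexity of $V$. For $x>m$, we have $w'\ge1+a-\delta(V-\Vt)'$. By \eqref{split}, $V-\Vt=\ell+\text{const}\cdot x^{p_1}$ there, so this lower bound is monotone in $x$. It is nonnegative at $m$ by \eqref{cond}, and at infinity because $\delta\ell'\le\lambda_2/(r-\mu)<1$. The claim follows.

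Consequently $\{w<0\}$ is either an interval with left endpoint $a^*$ or empty. In the first case, Lemma \ref{lem2} gives $\{\psi>V\}=(c^*,e^*)$ with $0<c^*\le a^*<e^*<\infty$. Since $V=V'=0$ on $(0,c^*]$, we obtain \eqref{system} and \eqref{solpsi}, and cancelling in that region pays the same as entering. In the second case $\psi=V$. We then take $c^*=e^*=a^*$ and determine $D_1,D_2$ from the nonsingular linear system $J(a^*)=J'(a^*)=0$. \qed

\subsection{Proof of Proposition \ref{prop4}}

Here the characteristic equation is $h^2=\rho+\lambda$. So $k_1=-2$, $q_2=-q_1=3$ and $p_2=-p_1=6$, which gives $\at=10$ and $\gamma=4/3$. Since never abandoning is admissible,
\[
V(x)\ge U(x)=\frac{x}{35}-\frac1{36}+\frac19\Big(\frac{x}{10}\Big)^6\qquad\text{for }x\le10 .
\]
In particular $V(1)>0$ and $V(10)\ge31/84$. By \eqref{w},
\[
w(10)\le\frac{11}{14}+9-27\cdot\frac{31}{84}=-\frac5{28},
\]
so $\psi(10)>V(10)$ by Lemma \ref{lem2}.

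Suppose that \eqref{system} and \eqref{solpsi} hold. Then $c^*<1$ and $e^*>10$. With $\bar c(x)=x/112+1/126$, the two equations at $c^*$ give
\[
6D_1(c^*)^{-3}=\frac{2c^*}{112}+\frac{3}{126},\qquad 6D_2(c^*)^{3}=\frac{4c^*}{112}+\frac3{126}.
\]
Hence $D_1>0$ and $D_2>1/252$, and $\psi(10)=J(10)>1000/252-\bar c(10)>3.8$.

On the other hand, $g(x)\le x$ gives $\Vt(x)\le x/3$. Then $f+\lambda_2\Vt\le35x/3$, which gives $V(x)\le x/3$. As $c\ge0$ and $\ee^{-st}X_t$ is a supermartingale, $\psi(10)\le10/3$. This is a contradiction. \qed

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

Let $\Pi_s(\tau_e,\tau_c)$ denote the expectation in \eqref{defpsi}. For $\varepsilon>0$, Fubini's theorem gives
\[
\Pi_{s+\varepsilon}(\tau_e,\tau_c)=\int_0^\infty\varepsilon\ee^{-\varepsilon u}\,\Pi_s(\tau_e,\tau_c\wedge u)\,du\le\sup\Pi_s .
\]
So $\psi$ is nonincreasing in $\lambda_1$. Neither $V$ nor $a^*$ depends on $\lambda_1$, so the set $\{\psi>V\}$ can only shrink as $\lambda_1$ grows. Under \eqref{cond} this set is $(c^*,e^*)$ with $c^*\le a^*\le e^*$, and Corollary \ref{cor1} follows.

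Next, evaluate $\mu h+\frac12\sigma^2h(h-1)-\rho-\lambda=\frac12\sigma^2(h-h_1)(h-h_2)$ at $h=1$ and $h=0$, and take the ratio. By \eqref{kappa}, this gives $\kappa(\lambda)=1-1/h_2(\lambda)$. As $\lambda\to\infty$, the root $h_2(\lambda)$ increases strictly to infinity, so $\kappa(\lambda)$ increases strictly to $1$. Corollary \ref{cor2} now follows from \eqref{alpha0}. \qed

\end{document}
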